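# Asymptotic normality of the empirical tail copula: an elementary proof

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The tail copula describes how the extremes of two random variables depend on each other. Schmidt and Stadtmüller estimated it from ranks and stated a functional central limit theorem for the estimator. We give a short proof of that theorem for iid bivariate data with continuous margins. We assume an intermediate threshold sequence, a negligible bias, and the existence of the partial derivatives of the tail copula in the open quadrant. Tightness follows from random signs and two applications of Doob's inequality. The effect of the unknown margins is then controlled by a single pathwise inequality. No exponential or entropy bound, Skorokhod construction, Vervaat lemma or functional delta-method is used.

Keywords: Tail copula, Tail dependence coefficient, Rank statistics, Asymptotic normality, Doob's inequality.

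## 1. Introduction

Whether large losses in two markets tend to occur together is a question about one corner of their joint distribution. The *tail copula* $\Lambda$ describes this corner without reference to the margins, and $\Lambda(1,1)$ is the *tail-dependence coefficient*. Schmidt and Stadtmüller (2006) estimate $\Lambda$ from the ranks of about $k$ extreme observations in an iid sample of size $m$. Their main result is Theorem 6, in the numbering of the December 2003 manuscript, which we follow. It says that, under a second order condition and a smoothness condition, the estimation error multiplied by $\sqrt k$ converges weakly to a Gaussian field.

Results of this type go back to Huang (1992) and Drees and Huang (1998). The proof of Schmidt and Stadtmüller combines an exponential inequality of Ruymgaart and Wellner (1982) with the functional delta-method. Bücher and Dette (2013) observed that its smoothness condition, continuity of the partial derivatives, fails at the origin for every nonzero tail copula. They proved the theorem under a condition that can be met (their Theorem 2.2), again by the delta-method. The most direct proof known to us is that of Einmahl, Krajina and Segers (2012, Theorem 4.6), for stable tail-dependence functions in any dimension. It starts from a functional limit theorem for the tail empirical process (cf. Einmahl (1997)), passes to a Skorokhod construction, and applies the lemma of Vervaat (1972) and the mean value theorem. Einmahl and Segers (2021) treat functional data by a bracketing central limit theorem. Bücher, Choi, Effertz and Volgushev (2026) obtain finite-sample linearizations under stronger smoothness conditions.

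The present paper proves the bivariate theorem with the partial derivatives only assumed to exist in the open quadrant. This covers both the original statement and the repaired one of Bücher and Dette. The argument is simpler in two respects.

1. The limit theorem for known margins is proved rather than imported from empirical process theory. With random signs attached, the sample gives a martingale in each coordinate. Doob's inequality, used twice, then bounds the oscillation over a whole strip at once, without chaining.
2. No limit theorem for the quantile processes is needed. A counting identity and the homogeneity of $\Lambda$ give an explicit bound for the linearization error on the original probability space.

The individual devices are known. Symmetrization is standard (Van der Vaart and Wellner (1996), Lemma 2.3.1). Iterating Doob's inequality over coordinates is due to Wichura (1969) and Cairoli (1970), and proving tightness strip by strip is classical (cf. Bickel and Wichura (1971)). The counting identity is the elementary fact behind Vervaat's lemma. Our decomposition of the error, with a separate treatment of small arguments, follows Einmahl et al. (2012) and Segers (2012, Proposition 3.1). Bücher and Dette (2013) remarked that in two dimensions the partial derivatives extend continuously to the axes, apart from the origin. Our contribution is to combine these devices into a complete proof that needs only the textbook facts of Appendix A.1.

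Section 2 defines tail copulae, and Section 3 derives the properties we need. The estimators are introduced in Section 4. Section 5 proves asymptotic normality, first for known and then for unknown margins. The Appendix describes the function space and the behavior of the limits at infinity.

## 2. Tail copulae and tail dependence

Let $(X,Y)$ have continuous marginal distribution functions $G$ and $H$. To treat both tails at once, put

$$(U,V):=(G(X),H(Y))\quad\text{or}\quad (U,V):=(1-G(X),1-H(Y))$$

for the lower or the upper tail, respectively. Let $C$ be the distribution function of $(U,V)$, regarded on $[0,\infty]^2$. Write $\mathbb R_+^2=[0,\infty)^2$ and $\bar{\mathbb R}_+^2=[0,\infty]^2\setminus\{(\infty,\infty)\}$. Points are denoted by $z=(x,y)$ and ordered coordinatewise, and $|\cdot|$ is the maximum norm.

**Definition 1 (Tail copula).** *The lower or upper tail copula is*

$$\Lambda(x,y):=\lim_{t\to\infty}t\,C(x/t,y/t),\qquad (x,y)\in\bar{\mathbb R}_+^2,$$

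*provided the limit exists. The tail-dependence coefficient is $\lambda:=\Lambda(1,1)$.*

We assume throughout that $\Lambda$ exists for the tail under consideration. Since the margins of $C$ are uniform, $\Lambda(x,\infty)=\Lambda(\infty,x)=x$.

## 3. Tail-copula properties

On $\mathbb R_+^2$ the function $\Lambda$ is homogeneous of degree one, by its definition. It inherits the following properties from $C$: it is 2-increasing, it is nondecreasing and 1-Lipschitz in each variable, and $0\le\Lambda(x,y)\le x\wedge y$.

**Lemma 1.** *Suppose that $\partial_1\Lambda$ and $\partial_2\Lambda$ exist on $(0,\infty)^2$. Then the gradient $\nabla\Lambda$, taken one-sided on the axes, exists on $\mathbb R_+^2$, has values in $[0,1]^2$, and is continuous off the origin. For $z,z'\in\mathbb R_+^2$,*

$$\Lambda(z')-\Lambda(z)=\int_0^1\nabla\Lambda(z+s(z'-z))\cdot(z'-z)\,ds. \tag{3.1}$$

*Moreover, as $r\downarrow0$,*

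$$\rho(r):=\sup\{|\nabla\Lambda(z')-\nabla\Lambda(z)|:\ z,z'\in\mathbb R_+^2,\ |z'-z|\le r|z|\}\to0. \tag{3.2}$$

PROOF. By homogeneity, $\partial_1\Lambda(x,y)=\varphi(y/x)$ on $(0,\infty)^2$ for some $\varphi$ with values in $[0,1]$. As $\Lambda$ is 2-increasing, $\varphi$ is nondecreasing. Thus $x\mapsto\partial_1\Lambda(x,1)=\varphi(1/x)$ is a monotone derivative, which has no jumps by Darboux's theorem. So $\varphi$ is continuous, and being monotone it extends continuously to $[0,\infty]$. The same applies to $\partial_2\Lambda$. Hence the gradient extends continuously to $\mathbb R_+^2\setminus\{0\}$ and is constant along rays. At the origin it equals $0$, because $\Lambda$ vanishes on the axes.

Formula (3.1) holds in the open quadrant. Shifting both points by $(\varepsilon,\varepsilon)$ and letting $\varepsilon\downarrow0$ gives it in general, by bounded convergence. It also identifies the extension with the one-sided gradient. In (3.2) we may rescale to $|z|=1$ and use uniform continuity on $\{z\in\mathbb R_+^2:1/2\le|z|\le3/2\}$. $\square$

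A gradient that is constant along rays and continuous at the origin must vanish. This is why smoothness should not be demanded there.

## 4. Nonparametric estimators

Let $(U_j,V_j)$, $j=1,\dots,m$, be obtained as in Section 2 from iid copies of $(X,Y)$. Let $k=k(m)$ be integers with $k\to\infty$ and $k/m\to0$, and put

$$\zeta_j=(\xi_j,\eta_j):=\frac mk\,(U_j,V_j).$$

We discard the null set on which a coordinate is zero or ties occur. The ranks $R_{j1}$ of $\xi_j$ and $R_{j2}$ of $\eta_j$ can be computed without knowing $G$ and $H$. The estimators for known and for unknown margins are

$$\Lambda_m^*(z):=\frac1k\,\#\{j:\zeta_j\le z\},\qquad 
\hat\Lambda_m(x,y):=\frac1k\,\#\{j:R_{j1}\le\lceil kx\rceil,\ R_{j2}\le\lceil ky\rceil\}.$$

For the lower tail these are exactly the estimators (5.21) and (4.15) of Schmidt and Stadtmüller. Their upper-tail estimators and their rank approximations differ from ours only by strict inequalities or by rounding down. This changes a count by at most one per coordinate, and the estimator by at most $2/k$. All limit theorems below therefore hold for those versions too.

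Finally, put

$$\Lambda_m(z):=\mathbb E\Lambda_m^*(z)=\frac mk\,C(kz/m).$$

Then $\Lambda_m\to\Lambda$ pointwise, and $\Lambda_m(x,\infty)=\Lambda_m(\infty,x)=x$ for $x\le m/k$.

## 5. Asymptotic normality

Weak convergence takes place in the space $\mathcal B_\infty(\bar{\mathbb R}_+^2)$ of Appendix A.1. Its topology is that of uniform convergence on each of the sets

$$T_M:=[0,M]^2\cup([0,M]\times\{\infty\})\cup(\{\infty\}\times[0,M]),\qquad M\in\mathbb N.$$

With the convention $\infty-\infty=0$, write

$$\|f\|_M:=\sup_{T_M}|f|,\qquad 
\omega_M(f,\delta):=\sup\{|f(z)-f(z')|:\ z,z'\in T_M,\ |z-z'|\le\delta\}.$$

**Condition 1 (Negligible bias).** *For every $M\in\mathbb N$,*

$$b_m(M):=\sqrt k\,\sup_{[0,M]^2}|\Lambda_m-\Lambda|\to0\qquad(m\to\infty).$$

Schmidt and Stadtmüller assume that $(\Lambda(z)-tC(z/t))/A(t)$ has a finite locally uniform limit and that $\sqrt kA(m/k)\to0$. This implies Condition 1, since then $b_m(M)=O(\sqrt kA(m/k))$.

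The following lemma is the only maximal inequality that we need for the sample.

**Lemma 2.** *Let $B\subset\mathbb R_+^2$ be a Borel set, and put*

$$N(z):=\#\{j:\zeta_j\in B,\ \zeta_j\le z\},\qquad \nu:=m\,\mathbb P(\zeta_1\in B).$$

*Then*

$$\mathbb E\sup_{z\in[0,\infty]^2}|N(z)-\mathbb EN(z)|^4\le480\,(\nu^2+\nu).$$

PROOF. By right-continuity, the suprema below may be taken over a countable set. Let $\varepsilon_1,\dots,\varepsilon_m$ be independent fair signs, independent of the sample, and put

$$S(z):=\sum_{j=1}^m\varepsilon_j\mathbf 1\{\zeta_j\in B,\ \zeta_j\le z\}.$$

Define $N'$ and $S'$ from an independent copy $(\zeta_j')$ of the sample, with the same signs. Exchanging $\zeta_j$ and $\zeta_j'$ whenever $\varepsilon_j=-1$ shows that $N-N'$ and $S-S'$ have the same law. By the inequalities of Jensen and Minkowski,

$$\mathbb E\sup|N-\mathbb EN|^4\le\mathbb E\sup|N-N'|^4\le16\,\mathbb E\sup|S|^4.$$

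Now fix the sample, and let $n$ be the number of its points in $B$. Only finitely many values of $x$ and $y$ matter. For every $y$, the process $x\mapsto S(x,y)$ is a martingale for the filtration $\sigma(\varepsilon_j:\xi_j\le x)$, which does not depend on $y$. Hence $x\mapsto\max_y|S(x,y)|$ is a submartingale. Likewise, $y\mapsto S(\infty,y)$ is a martingale for $\sigma(\varepsilon_j:\eta_j\le y)$. Doob's inequality, applied to each in turn, gives

$$\mathbb E_\varepsilon\max_{x,y}S(x,y)^4\le\Big(\frac43\Big)^4\mathbb E_\varepsilon\max_yS(\infty,y)^4\le\Big(\frac43\Big)^8\mathbb E_\varepsilon S(\infty,\infty)^4\le30\,n^2.$$

The last step uses that a sum of $n$ signs has fourth moment $3n^2-2n$. Finally, $n$ is binomial with mean $\nu$, so $\mathbb En^2\le\nu^2+\nu$. $\square$

**Theorem 1 (Asymptotic normality under known margins).** *In the setting of Section 4, suppose that $\Lambda$ exists and Condition 1 holds. Then*

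$$W_m:=\sqrt k\,(\Lambda_m^*-\Lambda)\xrightarrow{w}\mathbb G^*\qquad\text{in }\mathcal B_\infty(\bar{\mathbb R}_+^2).$$

*Here $\mathbb G^*$ is a centered tight Gaussian field, continuous on every $T_M$, with covariance*

$$\mathbb E\,\mathbb G^*(z)\mathbb G^*(z')=\Lambda(z\wedge z').$$

PROOF. Put $\alpha_m:=\sqrt k(\Lambda_m^*-\Lambda_m)$. For $kM\le m$ we have $\|W_m-\alpha_m\|_M=b_m(M)\to0$.

i) **(Finite dimensional convergence)** The variable $\alpha_m(z)$ is a sum of $m$ independent centered terms bounded by $k^{-1/2}$, and

$$\mathbb E\,\alpha_m(z)\alpha_m(z')=\Lambda_m(z\wedge z')-\frac km\Lambda_m(z)\Lambda_m(z')\to\Lambda(z\wedge z').$$

So the Lindeberg–Feller theorem applies.

ii) **(Tightness)** Fix $M\in\mathbb N$ and $0<\delta\le1$. For $l=0,\dots,\lfloor M/\delta\rfloor$, put

$$Z_l:=\sup\{|\alpha_m(x,y)-\alpha_m(l\delta,y)|:\ l\delta\le x\le(l+2)\delta,\ 0\le y\le\infty\}.$$

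The increment in this supremum equals $k^{-1/2}(N-\mathbb EN)(x,y)$ for the strip $B=(l\delta,(l+2)\delta]\times[0,\infty)$. Since $U$ is uniform, $\nu\le2k\delta$, and Lemma 2 yields

$$\mathbb EZ_l^4\le1920\,\delta\,(\delta+1/k).$$

Let $Z$ be the maximum of the $Z_l$ and of their analogues for horizontal strips. There are at most $4M/\delta$ such variables.

Two numbers in $[0,M]$ at distance at most $\delta$ lie in a common interval $[l\delta,(l+2)\delta]$. Changing one coordinate at a time, we obtain for $kM\le m$

$$\omega_M(W_m,\delta)\le4Z+2b_m(M),\qquad \mathbb EZ^4\le7680\,M\,(\delta+1/k). \tag{5.1}$$

By Markov's inequality, the criterion (A.1) of the Appendix is satisfied. Together with part i), this proves the theorem. $\square$

For the next result, define

$$\Psi f(x,y):=f(x,y)-\partial_1\Lambda(x,y)f(x,\infty)-\partial_2\Lambda(x,y)f(\infty,y),\qquad(x,y)\in\mathbb R_+^2.$$

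Set $\Psi f:=0$ where $x$ or $y$ is infinite. This is what the same formula gives for $\Lambda(x,\infty)=x$ and $\Lambda(\infty,y)=y$, if the derivative in the infinite coordinate is read as zero.

**Theorem 2 (Asymptotic normality under unknown margins).** *In the setting of Section 4, suppose that $\Lambda$ exists, has partial derivatives on $(0,\infty)^2$, and satisfies Condition 1. Then*

$$\hat W_m:=\sqrt k\,(\hat\Lambda_m-\Lambda)\xrightarrow{w}\mathbb G:=\Psi\mathbb G^*\qquad\text{in }\mathcal B_\infty(\bar{\mathbb R}_+^2).$$

*The limit is a centered tight Gaussian field, continuous on every $T_M$.*

PROOF. Fix $M\in\mathbb N$, and let $m$ be so large that $k(M+1)\le m$. Abbreviate

$$\delta:=k^{-1/8},\qquad K:=\|W_m\|_{M+1},\qquad\omega:=\omega_{M+1}(W_m,\delta).$$

We show that every sample with $K+1\le k^{1/4}$ satisfies

$$\|\hat W_m-\Psi W_m\|_M\le5\omega+2K\rho(\delta)+2k^{-1/2}. \tag{5.2}$$

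On the two lines at infinity, $|\hat W_m|\le k^{-1/2}$ and $\Psi W_m=0$. It remains to consider $z=(x,y)\in[0,M]^2$.

i) **(Counting)** Let $x'$ be the $\lceil kx\rceil$-th smallest of the $\xi_j$, with $x'=0$ if $x=0$. Define $y'$ in the same way from the $\eta_j$, and put $z'=(x',y')$. Then

$$\hat\Lambda_m(z)=\Lambda_m^*(z'),\qquad\Lambda_m^*(x',\infty)=\frac{\lceil kx\rceil}k,\qquad\Lambda_m^*(\infty,y')=\frac{\lceil ky\rceil}k. \tag{5.3}$$

Since $\Lambda_m^*(M+1,\infty)\ge M+1-k^{-1/2}K\ge M$, we have $x'\le M+1$. Likewise $y'\le M+1$.

Write $v(z):=(W_m(x,\infty),W_m(\infty,y))$. The second identity in (5.3) says that $W_m(x',\infty)=\sqrt k(\lceil kx\rceil/k-x')$, and the third is analogous. Hence

$$|\sqrt k\,(z'-z)+v(z')|\le k^{-1/2},\qquad\text{and so}\qquad|z'-z|\le\frac{K+1}{\sqrt k}\le\delta^2\le\delta. \tag{5.4}$$

ii) **(Linearization)** Let $D\in[0,1]^2$ be the average of $\nabla\Lambda$ over the segment from $z$ to $z'$. By (5.3) and (3.1),

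$$\hat W_m(z)=W_m(z')+D\cdot\sqrt k\,(z'-z).$$

Subtracting $\Psi W_m(z)=W_m(z)-\nabla\Lambda(z)\cdot v(z)$ leaves

$$\big[W_m(z')-W_m(z)\big]+D\cdot\big[\sqrt k\,(z'-z)+v(z)\big]+\big[\nabla\Lambda(z)-D\big]\cdot v(z).$$

By (5.4), the first term is at most $\omega$ in absolute value, and the second at most $2(\omega+k^{-1/2})$. For the third there are two cases. If $|z|\le\delta$, it is at most $2\omega$, because $v(0)=0$. If $|z|>\delta$, then $|z'-z|\le\delta|z|$, and it is at most $2K\rho(\delta)$ by the definition of $\rho$. This proves (5.2).

iii) **(Passage to the limit)** By Theorem 1, $K$ is bounded in probability, so (5.2) holds with probability tending to one. Further, $\omega\to0$ in probability by (5.1), and $\rho(\delta)\to0$ by (3.2). Thus $\|\hat W_m-\Psi W_m\|_M\to0$ in probability for every $M$.

The map $\Psi$ is linear with $\|\Psi f\|_M\le3\|f\|_M$. Theorem 1, the continuous mapping theorem and Slutsky's lemma now give $\hat W_m\xrightarrow{w}\Psi\mathbb G^*$, and this limit is centered, tight and Gaussian. It is continuous on $T_M$ off the origin by Lemma 1. It is continuous at the origin because $\nabla\Lambda$ is bounded and $\mathbb G^*(0,\infty)=\mathbb G^*(\infty,0)=0$. $\square$

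**Corollary 1 (Asymptotic normality of the tail-dependence coefficient).** *Under the assumptions of Theorem 2, put $(a,b):=\nabla\Lambda(1,1)$. Then*

$$\sqrt k\,(\hat\Lambda_m(1,1)-\lambda)\xrightarrow{d}\mathcal N(0,\sigma^2),$$

*where*

$$\sigma^2=\lambda+a^2+b^2+2\lambda(ab-a-b)=(1-\lambda)(\lambda-2ab).$$

PROOF. The variables $\mathbb G^*(1,1)$, $\mathbb G^*(1,\infty)$ and $\mathbb G^*(\infty,1)$ have variances $\lambda$, $1$ and $1$, and each pair has covariance $\lambda$. This gives the first expression. The second follows from Euler's identity $a+b=\lambda$. $\square$

**Example.** The Pareto copula with parameter $\theta>0$ has lower tail copula $\Lambda(x,y)=(x^{-\theta}+y^{-\theta})^{-1/\theta}$, which is smooth in the open quadrant. For $t>M$ and $z\in[0,M]^2$,

$$tC(z/t)=\Lambda(z)\,\big(1-(\Lambda(z)/t)^\theta\big)^{-1/\theta}=\Lambda(z)+O(t^{-\theta})$$

uniformly in $z$. So Theorem 2 applies whenever $k\to\infty$ and $k=o(m^{2\theta/(1+2\theta)})$. Here $\lambda=2^{-1/\theta}$ and $a=b=\lambda/2$. This gives $\sigma^2=\lambda-\frac32\lambda^2+\frac12\lambda^3$, in agreement with formula (5.32) of Schmidt and Stadtmüller.

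## 6. Conclusion

For iid bivariate data, with negligible bias and a tail copula that is differentiable in the open quadrant, asymptotic normality of the empirical tail copula rests on two inequalities. The moment bound of Lemma 2 gives tightness for known margins. The pathwise bound (5.2) transfers the limit to the ranks. The theorem itself is known, and higher dimensions, serial dependence and the bootstrap are not treated here.

## A. Appendix

### A.1. The space $\mathcal B_\infty(\bar{\mathbb R}_+^2)$ and the facts used

The space $\mathcal B_\infty(\bar{\mathbb R}_+^2)$ consists of the real functions on $\bar{\mathbb R}_+^2$ that are bounded on every $T_M$. It carries the metric

$$d(f,g)=\sum_{M\ge1}2^{-M}(\|f-g\|_M\wedge1),$$

which generates the same topology as the metric of Schmidt and Stadtmüller. Weak convergence is understood as in Van der Vaart and Wellner (1996), with outer probabilities where necessary. Besides the continuous mapping theorem and Slutsky's lemma, the proofs in Section 5 use three facts.

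*Doob's inequality* (Durrett (1996)). A nonnegative submartingale $Y_0,\dots,Y_n$ satisfies $\mathbb E\max_iY_i^4\le(4/3)^4\,\mathbb EY_n^4$.

*The Lindeberg–Feller theorem* (Durrett (1996)). Consider a triangular array of centered random vectors, independent within rows and bounded by constants that tend to zero. If the covariance matrices of the row sums converge to $\Sigma$, then the row sums converge in law to $\mathcal N(0,\Sigma)$.

*The Arzelà–Ascoli criterion* (Van der Vaart and Wellner (1996), Theorems 1.5.4, 1.5.7, 1.6.1 and Addendum 1.5.8). Let $W_m$ be processes with paths in $\mathcal B_\infty(\bar{\mathbb R}_+^2)$ whose finite dimensional distributions converge. Suppose that

$$\lim_{\delta\downarrow0}\limsup_{m\to\infty}\mathbb P\big(\omega_M(W_m,\delta)>\varepsilon\big)=0\qquad\text{for all }M\in\mathbb N,\ \varepsilon>0. \tag{A.1}$$

Then $W_m$ converges weakly to a tight limit whose paths are almost surely continuous on every $T_M$.

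### A.2. The limit fields at infinity

Schmidt and Stadtmüller describe their space through boundedness on all compact subsets of $\bar{\mathbb R}_+^2$, although their metric involves only the sets $T_M$. The next lemma shows that Theorem 2 also holds in this reading, and that their hypotheses give continuity on all of $\bar{\mathbb R}_+^2$. It is not used above.

**Lemma 3.** *Under the assumptions of Theorem 2, $\mathbb G^*$ and $\mathbb G$ are almost surely bounded on compact subsets of $\bar{\mathbb R}_+^2$. If also $\Lambda(1,t)\to1$ and $\Lambda(t,1)\to1$ as $t\to\infty$, they are almost surely continuous on $\bar{\mathbb R}_+^2$.*

The additional assumption holds when the second order condition is imposed locally uniformly on $\bar{\mathbb R}_+^2$. Indeed, $\Lambda$ is then a locally uniform limit of continuous functions on that set.

PROOF. By symmetry it suffices to consider $[0,M]\times[0,\infty]$. Apply Lemma 2 to $B=[0,M]\times(t,\infty)$. Pass to the limit at finitely many points by Fatou's lemma, and then use monotone convergence and continuity on the sets $T_{M'}$, $M'\in\mathbb N$. This gives

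$$\mathbb E\sup_{x\le M,\ t\le y\le\infty}|\mathbb G^*(x,y)-\mathbb G^*(x,t)|^4\le480\,(M-\Lambda(M,t))^2. \tag{A.2}$$

Taking $t=0$ shows that $\mathbb G^*$ is bounded. Euler's identity gives $\partial_2\Lambda(x,y)\le x/y$, and $\mathbb G^*(\infty,\cdot)$ is a Brownian motion. Hence $\partial_2\Lambda(x,y)\mathbb G^*(\infty,y)\to0$ almost surely as $y\to\infty$, uniformly in $x\le M$. So $\mathbb G$ is bounded too.

Under the additional assumption, the right side of (A.2) tends to zero as $t\to\infty$. The supremum of $|\mathbb G^*(x,y)-\mathbb G^*(x,\infty)|$ over $x\le M$ and $y\ge t$ is monotone in $t$, so it tends to zero almost surely. Moreover, with $\varphi$ from the proof of Lemma 1,

$$\partial_1\Lambda(x,y)=\varphi(y/x)\to\varphi(\infty)=\lim_{s\downarrow0}\Lambda(s,1)/s=\lim_{t\to\infty}\Lambda(1,t)=1$$

as $y\to\infty$, uniformly in $x\le M$. Therefore $\mathbb G(x,y)\to0=\mathbb G(x,\infty)$ uniformly in $x\le M$. $\square$
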